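\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf Least Favorable Distributions for Two-Sided Multistage Estimation of Bounded Means at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst case in two-sided sequential monitoring of a bounded mean. Consider the probability that the partial sums of i.i.d.\ variables in $[0,1]$ with a given mean ever leave a corridor with integer end points. We prove that the Bernoulli distribution maximizes this probability exactly, at every confidence level, provided that the corridor keeps a margin from the mean. The number of stages and the shape of the corridor are arbitrary. When the confidence level exceeds $1/2$, the margin is a constant depending only on that level. Consequently, multistage confidence limits calibrated by exact binomial computation remain valid for all bounded variables, without randomization and without loss of confidence.
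\end{abstract}

\section{Introduction}

Many problems of simulation and survey sampling reduce to estimating the mean $\mu$ of a variable $Z\in[0,1]$ with prescribed precision and confidence. If $Z$ is a Bernoulli variable, the error probability of a multistage scheme can be computed exactly, and the scheme can be tuned until that probability reaches the prescribed level. If $Z$ is only known to be bounded, the computation would have to range over all distributions on $[0,1]$.

Chen \cite{Chen} gave two ways of passing from the first situation to the second. One replaces the exact computation by a tail inequality and a union bound over the stages, which forfeits the tuning. The other replaces $Z_i$ by the indicator of $\{U_i\le Z_i\}$, with independent uniform variables $U_i$. This keeps the tuning, but it adds noise and makes the result depend on auxiliary random numbers. We ask whether the exact binomial calibration is already valid for the sums of the original observations.

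The classical comparisons do not settle this question. Hoeffding \cite{H56} proved an exact extremal property of the binomial distribution, but only among sums of Bernoulli variables and at one sample size. For bounded summands he obtained exponential bounds \cite{H63}. Bentkus \cite{Bentkus} showed that a single tail probability at an integer threshold is at most $e$ times the binomial one. His result covers martingales, for which the factor cannot be less than $2$, and he described the exact constants in the i.i.d.\ case as a very difficult problem. The confidence sequences of \cite{Howard,KZ,WSR} rest on supermartingale inequalities and union bounds. The recent intervals of \cite{AM,MTR,Ming} attain the Gaussian width asymptotically at a fixed sample size. None of these works identifies the worst distribution for an arbitrary pair of stopping boundaries.

We show that the worst distribution is Bernoulli, with no multiplicative factor and no remainder. For Gaussian sums the analogous fact is immediate, because reducing the variance contracts the path toward its mean. Normal approximation does not transfer this fact to our problem. When $Z$ is nearly Bernoulli, the difference between the two probabilities can be far smaller than the error of approximation. The main work is to carry out the contraction argument on the lattice, with errors that are negligible relative to the variance deficit of $Z$, however small that deficit is.

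Section 2 states the extremal theorems. Section 3 applies them to interval estimation and to absolute and relative error criteria. Section 4 concludes, and the Appendices contain the proofs.

We use the following notation. The variables $Z,Z_1,Z_2,\dots$ are i.i.d.\ in $[0,1]$ with mean $\mu\in(0,1)$, and $X,X_1,X_2,\dots$ are i.i.d.\ Bernoulli variables with the same mean. We put
\[
S_n=\sum_{i=1}^nZ_i,\qquad B_n=\sum_{i=1}^nX_i,\qquad v=\mu(1-\mu),\qquad d=\E[Z(1-Z)],\qquad \eta=\frac dv .
\]
Thus $\Var Z=(1-\eta)v$, and $\eta=0$ exactly when $Z$ is Bernoulli. The standard normal distribution function is $\Phi$, and $x_+=\max\{x,0\}$.

\section{Exit Probabilities of Bounded Sums}

A \emph{corridor} is a sequence of open intervals $I_n=(a_n,b_n)$, $n\ge1$, with $a_n\in\Z\cup\{-\infty\}$ and $b_n\in\Z\cup\{\infty\}$. No regularity in $n$ is assumed. A scheme with finitely many stages has $I_n=\R$ at all other sample sizes. Define
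\[
\alpha=\Pr\{B_n\notin I_n\text{ for some }n\},\qquad
\alpha_Z=\Pr\{S_n\notin I_n\text{ for some }n\}.
\]
Our main result is as follows.

\begin{theorem}\label{main}
For every $\kappa\in(0,1)$ there are constants $C,c>0$, depending only on $\kappa$, with the following property. Suppose that $\alpha\le1-\kappa$ and
\begin{equation}\label{tube}
\min\{b_n-n\mu,\;n\mu-a_n\}\ge C+\kappa\sqrt{nv}\qquad\text{for all }n\ge1 .
\end{equation}
Then
\[
\alpha_Z\le(1-c\eta)\,\alpha .
\]
In particular, the Bernoulli distribution maximizes the exit probability among all distributions on $[0,1]$ with mean $\mu$. It is the only maximizer if $\alpha>0$.
\end{theorem}

The constants are uniform in $\mu$, in the number of stages, and as $\alpha\to0$. Since $\kappa$ may be arbitrarily small, the second term in (\ref{tube}) is an arbitrarily small fraction of a standard deviation. At confidence levels above $1/2$ it can be omitted.

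\begin{theorem}\label{half}
For every $\delta\in(0,\frac12)$ there are constants $C_\delta,c_\delta>0$ such that $\alpha_Z\le(1-c_\delta\eta)\alpha$ whenever $\alpha\le\delta$ and $\min\{b_n-n\mu,\,n\mu-a_n\}\ge C_\delta$ for all $n$.
\end{theorem}

Three examples explain the form of these statements.
\begin{enumerate}
\item \emph{The end points must be integers.} Take one stage $n$ and one non-integer threshold $b<n$, with $\mu\lceil b\rceil<b$. The variable with values $0$ and $b/\lceil b\rceil$ needs as many successes as a Bernoulli variable to reach $b$, and its success probability is larger.
\item \emph{A constant conditional mean is not enough.} Take one stage with $b_n=\lceil n\mu+z\sqrt{nv}\rceil$, $z>0$. Use Bernoulli steps until $S_t-t\mu\ge b_n-n\mu$, and the constant step $\mu$ afterwards. As $n\to\infty$, the exit probability tends to twice the limit of $\alpha$.
\item \emph{Identical distribution is needed in Theorem \ref{main}.} Take two stages $n$ and $2n$, with the lowest upper boundaries allowed by (\ref{tube}) and no lower boundaries. Give the first $n$ observations variance $\rho^2v$, and let the others be Bernoulli. Let $n\to\infty$, then $\kappa\to0$, then $\rho\to0$. The exit probability tends to $3/4$, while $\alpha\to5/8$. Thus making the observations Bernoulli one at a time does not always increase the exit probability.
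\end{enumerate}

For corridors that violate the hypotheses, Lemmas \ref{link} and \ref{mult} still give $\alpha_Z\le\min\{2,1+K\eta\}\alpha$, where $K$ is an absolute constant.

\section{Estimation of Bounded-variable Means}

Let $0<\delta<\frac12$, and let $\cN$ be a finite or infinite set of sample sizes. For $n\in\cN$ and $k=0,\dots,n$, let $L(n,k)$ and $U(n,k)$ be real numbers, nondecreasing in $k$. Suppose that these limits have been calibrated for Bernoulli sampling, so that
\begin{equation}\label{cal}
Q(p):=\Pr\{L(n,B_n)<p<U(n,B_n)\text{ for all }n\in\cN\mid p\}\ge1-\delta\qquad\text{for all }p\in(0,1).
\end{equation}
For finite $\cN$, the function $Q$ is given by a finite binomial recursion. The two tails may share the error probability in any way.

\subsection{Confidence Intervals}

For bounded observations, it suffices to round the sample sum outward.

\begin{theorem}\label{cs}
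Suppose that (\ref{cal}) holds, and that $L(n,k)\le(k-C_\delta)/n$ and $U(n,k)\ge(k+C_\delta)/n$ for all $n,k$. Then, for every $\mu\in(0,1)$,
\[
\min\ \Pr\{L(n,\lfloor S_n\rfloor)<\mu<U(n,\lceil S_n\rceil)\text{ for all }n\in\cN\}=Q(\mu),
\]
where the minimum is over all distributions on $[0,1]$ with mean $\mu$.
\end{theorem}

In particular, one may stop at the first stage at which the interval has a prescribed width.

\subsection{Control of Absolute and Relative Errors}

Let $\vep_a\ge0$ and $0\le\vep_r<1$. Following \cite{Chen,ChenInc}, put $\widehat\mu_n=S_n/n$ and
\[
\underline\mu_n=\min\Big\{\widehat\mu_n-\vep_a,\frac{\widehat\mu_n}{1+\vep_r}\Big\},\qquad
\overline\mu_n=\max\Big\{\widehat\mu_n+\vep_a,\frac{\widehat\mu_n}{1-\vep_r}\Big\}.
\]
For point estimation, the limits need no margin.

\begin{theorem}\label{est}
Suppose that (\ref{cal}) holds. Let $\mathbf n$ be the first $n\in\cN$ such that
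\[
\underline\mu_n\le L(n,\lfloor S_n\rfloor),\qquad U(n,\lceil S_n\rceil)\le\overline\mu_n,\qquad
\max\{n\vep_a,\ \vep_rS_n/2\}\ge C_\delta+1 .
\]
Then, for every distribution on $[0,1]$ with mean $\mu\in(0,1)$,
\[
\Pr\big\{\mathbf n<\infty,\ |\widehat\mu_{\mathbf n}-\mu|\ge\max\{\vep_a,\vep_r\mu\}\big\}\le\delta .
\]
\end{theorem}

The choices $\vep_r=0$ and $\vep_a=0$ give the absolute and relative criteria. For fixed $\mu$ and a margin of error $\vep\to0$, the third stopping condition requires a sample size of order $1/\vep$, whereas the estimation itself requires order $1/\vep^2$.

\section{Conclusion}

We have shown that Bernoulli variables are exactly least favorable for two-sided sequential monitoring of a bounded mean, at every confidence level, subject to a margin condition. A computation over one parameter therefore certifies a procedure for all distributions on $[0,1]$. The proof establishes the existence of the margin $C$ but does not evaluate it. Its best value, and whether the term $\kappa\sqrt{nv}$ is needed when $\alpha\ge1/2$, remain open.

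\appendix

\section{Preliminary Results for Proofs of Theorems}

The letter $K$ denotes a positive absolute constant that may change from line to line. Put $I_0=\R$. By monotone convergence, we may assume that $I_n=\R$ for all $n$ larger than some $N$. No constant will depend on $N$. The \emph{reflection} $Z\mapsto1-Z$, $x\mapsto n-x$ interchanges the two boundaries.

For $k\in\Z$ and $x\in\R$, define
\[
G_n(k)=\Pr\{k+B_{t-n}\notin I_t\text{ for some }t\ge n\},\qquad
V_n(x)=\Pr\{x+S_{t-n}\notin I_t\text{ for some }t\ge n\},
\]
and $u_n=1-G_n$. Let $G_n^+$ and $G_n^-$ be defined like $G_n$, using only the upper and only the lower boundary, respectively. Put $\A f(k)=(1-\mu)f(k)+\mu f(k+1)$. Then $u_n=\mathbf 1_{I_n}\A u_{n+1}$, and $u_n\equiv1$ for $n>N$. Convolution with a Bernoulli distribution and restriction to an interval preserve log-concavity. Hence $u_n$ is log-concave and its support is an interval.

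\begin{lemma}\label{link}
\begin{enumerate}
\item[(i)] The pairs $(X_i,Z_i)$ can be taken i.i.d.\ with $\E|X-Z|=2d$.
\item[(ii)] If $\eta\le1/8$, then $\Pr\{Z\ge3/4\}\ge v/2$ and $\Pr\{Z\le1/4\}\ge v/2$.
\item[(iii)] If $c_n\in\Z\cup\{\infty\}$ and $0\le\theta<1/2$, then
\[
(\tfrac12-\theta)\Pr\{\theta+S_n\ge c_n\text{ for some }n\}\le\Pr\{B_n\ge c_n\text{ for some }n\}.
\]
Moreover, $\alpha_Z\le2\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The link $X_i=\mathbf 1\{U_i\le Z_i\}$ of \cite{Chen} gives (i). Part (ii) follows from $\mu\le\Pr\{Z\ge3/4\}+4d$ and reflection.

For (iii) we use the theorem of Jogdeo and Samuels \cite{JS}: if a sum of independent Bernoulli variables has an integer mean, then that integer is a median. Condition on $(Z_i)$, and take the first $n$ with $\theta+S_n\ge c_n$. The sum of $B_n$ and an independent Bernoulli variable of mean $\theta$ has conditional mean at least $c_n$. By monotonicity in the success probabilities, it is at least $c_n$ with probability at least $1/2$. Hence $B_n\ge c_n$ with conditional probability at least $1/2-\theta$. The same argument with $\theta=0$, at the first exit through either boundary, gives $\alpha_Z\le2\alpha$.
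\end{proof}

\begin{lemma}\label{start}
If $b_n\ge n\mu+C$ for all $n$, where $C>0$, then $G_0^+(j)-G_0^+(-j)\le2j/C$ for every positive integer $j$.
\end{lemma}

\begin{proof}
Put $f_n=1-G_n^+$. We claim that $yf_n(k-1)\le(y+1)f_n(k)$ whenever $y=n\mu+C-k>-1$. This is clear if $n>N$ or $y\le0$. If $y>0$, then $f_n=\A f_{n+1}$ at $k-1$ and $k$. The claim at time $n+1$, applied at $k$ and $k+1$, gives
\[
f_n(k-1)\le\frac{y+1}{y+\mu}f_{n+1}(k),\qquad f_n(k)\ge\frac{y}{y+\mu}f_{n+1}(k).
\]
The claim follows by backward induction. For $j<C$, multiplication gives $f_0(j)\ge\frac{C-j}{C+j}f_0(-j)$, which proves the lemma. For $j\ge C$ it is trivial.
\end{proof}

We next bound the time spent near the boundary. Call $(n,y)$ \emph{$R$-close} if, for some integer $t\in[n,n+R^2/v]$, the point $y+(t-n)\mu$ is within distance $R$ of $\R\setminus I_t$. Call an adapted process, started at any time and place, \emph{admissible} if
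\[
Y_{n+1}=Y_n+\mu+\zeta_{n+1}+h_n ,
\]
where the following conditions hold. The $\zeta_n$ are i.i.d., each independent of the past, with mean $0$, $|\zeta_n|\le2$ and variance in $[v/2,v]$. The $h_n$ are adapted and satisfy $\sum h_n^2\le v$. We write $\tau$ for the first time at which $Y_n\notin I_n$.

\begin{lemma}\label{occ}
There is an absolute constant $R_0$ such that, for every admissible process and every $R\ge R_0$,
\[
T(R):=v\,\E\,\#\{n<\tau:(n,Y_n)\text{ is $R$-close}\}\le KR^2 .
\]
\end{lemma}

\begin{proof}
Let $R\ge1$ and $m=\lfloor R^2/v\rfloor$, so that $R^2/2\le mv\le R^2$. Any $m$ of the $h_n$ have a sum of absolute value at most $R$. Put $D_n=|Y_{n+m}-Y_n-m\mu|$. By a fourth moment bound, given the past at time $n$, the event $D_n>iR$ has probability at most $K_1i^{-4}$, with $K_1$ absolute. Fix an absolute $M\ge1$ such that $9K_1\sum_i i^{-2}\le1/2$, where $i$ runs through $M,2M,4M,\dots$.

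Call $n$ \emph{threatened} if $Y_n+(t-n)\mu$ is within $(M+1)R$ of $\R\setminus I_t$ for some $t\in[n+m,n+2m]$. An exit by time $t$ then occurs if $\zeta_{n+1}+\dots+\zeta_t$ exceeds $(M+3)R$ in the appropriate direction. This sum has variance at least $R^2/4$. By the Berry--Esseen inequality, the event has probability at least an absolute $p_0>0$ once $R\ge R_0$. Therefore
\[
p_0\,\E\,\#\{n<\tau:n\text{ is threatened}\}\le\E\,\#\{n:n<\tau\le n+2m\}\le2m .
\]

Suppose that $(n+m,Y_{n+m})$ is $R$-close. If $D_n\le MR$, then $n$ is threatened. If $iR<D_n\le2iR$, then $(n,Y_n)$ is $3iR$-close. Counting the first $m$ times separately, we obtain
\[
T(R)\le R^2+\frac{2R^2}{p_0}+\sum_iK_1i^{-4}\,T(3iR).
\]
The number $s=\sup_{R\ge R_0}T(R)/R^2$ is finite, because $T(R)\le N+1$. The last display gives $s\le1+2/p_0+s/2$.
\end{proof}

For $f:\Z\to[0,1]$ and $y\in\R$, put
\[
\cE(f,y)=\max|\Delta^3f|+\max(\Delta^2f)^2,
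\]
where the maxima run over the finite differences formed from consecutive integers within distance $10$ of $y$. For an integer $j$, let $u_n^{(j)}$ be defined like $u_n$ for the corridor $(a_n-j,b_n+j)$. We enlarge $R_0$ when necessary.

\begin{lemma}\label{smooth}
Let $|j|\le13$ and $R\ge R_0$.
\begin{enumerate}
\item[(i)] If $(n,y)$ is not $R$-close, then the differences of order $i\le4$ of $u_{n+1}^{(j)}$, formed within distance $10$ of $y$, are at most $KR^{-0.9i}$ in absolute value.
\item[(ii)] For every admissible process, $\E\sum_{n<\tau}v\,\cE(u_{n+1}^{(j)},Y_n)\le K$. The times that are not $R$-close contribute at most $KR^{-0.7}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lfloor R^{1.8}/v\rfloor$. For $|k-y|\le10$, the maximal form of Bernstein's inequality gives
\[
\big|u_{n+1}^{(j)}(k)-\A^mu_{n+1+m}^{(j)}(k)\big|\le\Pr\Big\{\max_{t\le m}|B_t-t\mu|\ge R/2\Big\}\le2\exp(-R^{0.2}/K).
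\]
By unimodality, the operator $\Delta\A^l$ has norm at most $2\max_k\Pr\{B_l=k\}\le K(lv)^{-1/2}$ on bounded functions. Applying this $i$ times with $l=\lfloor m/4\rfloor$ proves (i).

By (i) and Lemma \ref{occ}, the times that are $2R$-close but not $R$-close contribute at most $KR^{-2.7}R^2$ to the sum in (ii). Times that are not close for any radius contribute nothing. Summation over $R,2R,4R,\dots$ gives the second assertion of (ii). The first follows because $\cE$ is bounded and $T(R_0)\le K$.
\end{proof}

\begin{lemma}\label{convex}
There is an absolute constant $\alpha_1\in(0,1)$ such that $G_n(k)\le\alpha_1$ implies
\[
2\sqrt{G_n(k)}\le\sqrt{G_n(k-1)}+\sqrt{G_n(k+1)} .
\]
\end{lemma}

\begin{proof}
The function $q_t=G_t-\A G_{t+1}$ is nonnegative and vanishes in $I_t$. With $p_m(i)=\Pr\{B_m=i\}$, we have
\[
G_n(k)=\sum_{t=n}^N\sum_jq_t(j)\,p_{t-n}(j-k).
\]
If $j\ge b_t$, then $\Pr\{B_{t-n}\ge j-k\}\le G_n(k)$, and similarly for $j\le a_t$. By Minkowski's inequality and reflection, it therefore suffices to prove that
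\begin{equation}\label{pmf}
2\sqrt{p_m(i)}\le\sqrt{p_m(i-1)}+\sqrt{p_m(i+1)}
\end{equation}
whenever $\Pr\{B_m\ge i\}\le\alpha_1$. We may assume $1\le i\le m$. Put $l=m+1-i$, $s=\min\{i,l\}$ and $x=p_m(i-1)/p_m(i)=i(1-\mu)/(l\mu)$. Then
\[
x\,\frac{p_m(i+1)}{p_m(i)}=\frac{i}{i+1}\cdot\frac{l-1}{l}\ge\Big(1-\frac1s\Big)^2 .
\]
Hence (\ref{pmf}) holds if $(\sqrt x-1)^2\ge1/s$, and it can fail only if $x<(1+s^{-1/2})^2$.

Let $\Gamma_i,\Gamma'_l$ be independent standard gamma variables with the indicated shapes. The beta representation of the binomial tail gives $\Pr\{B_m\ge i\}=\Pr\{x\Gamma_i/i\le\Gamma'_l/l\}$. If $x<(1+s^{-1/2})^2$, this probability is at least
\[
\Pr\{\Gamma_i\le i(1+i^{-1/2})^{-2}\}\Pr\{\Gamma_l'\ge l\}\quad\text{or}\quad
\Pr\{\Gamma_i\le i\}\Pr\{\Gamma'_l\ge l(1+l^{-1/2})^2\},
\]
according as $s=i$ or $s=l$. Each factor is positive and has a positive limit by the central limit theorem. Choose $\alpha_1$ below the infimum of these products.
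\end{proof}

Let $r_n$ be the piecewise linear interpolation of $\sqrt{G_n}$, and put $W_n=r_n^2$. Then $W_n=1$ outside $I_n$. Minkowski's inequality and $\A G_{n+1}\le G_n$ give $\E W_{n+1}(x+X)\le W_n(x)$.

To examine one step from $(n,x)$, write $r=r_{n+1}$, $j=\lfloor x\rfloor+1$ and
\[
s=r(x+1)-r(x),\qquad \ell(z)=r(x)+sz,\qquad J=\big(2r(j)-r(j-1)-r(j+1)\big)_+ .
\]
The only possible corner of $r$ inside $[x,x+1]$ is at $j$. Hence, for $z\in[0,1]$,
\begin{equation}\label{chord}
r(x+z)\le\ell(z)+Jz(1-z),\qquad \E\,\ell(Z)^2=\E\,\ell(X)^2-ds^2\le W_n(x)-ds^2 .
\end{equation}
Since $r$ and $\ell$ take values in $[0,1]$, it follows that
\begin{equation}\label{loss}
\E W_{n+1}(x+Z)\le W_n(x)+2Jd .
\end{equation}

\begin{lemma}\label{mult}
For every corridor, and for all $n$ and $x$, we have $V_n(x)\le(1+K\eta)W_n(x)$.
\end{lemma}

\begin{proof}
Put $\eta_0=\alpha_1/16$. Suppose first that $\eta>\eta_0$, and write $x=k+\theta$ with $k=\lfloor x\rfloor$. By Lemma \ref{link}(iii), the probability of reaching the upper boundary from $(n,x)$ is at most $2G_n(k+1)$. It is also at most $4G_n(k)$ if $\theta\le1/4$. So it is at most $32W_n(x)$ for every $\theta$. By reflection, $V_n\le64W_n$, which suffices. From now on let $\eta\le\eta_0$.

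\emph{Step 1: concave corners.} Suppose that $J>0$, and write $u=u_{n+1}$. By Lemma \ref{convex}, $g:=G_{n+1}(j)>\alpha_1$. By reflection, assume $u(j-1)\ge u(j+1)$. Put $a=u(j-1)$ and $D=a-u(j)$. Then $J>0$ forces $D>0$, and log-concavity gives
\begin{equation}\label{lc}
u(j)-u(j+1)\ge D-D^2/a\ge0 .
\end{equation}
Thus $r$ is nondecreasing on $[j-1,j+1]$ and $J\le1$. Moreover,
\begin{equation}\label{corner}
J\le2\sqrt g-\sqrt{g-D}-\sqrt{g+D-D^2/a}\le K\frac{D^2}{a},\qquad
r(x+z)\ge\tfrac34\sqrt{\alpha_1}\quad\text{for }z\in[\tfrac34,1].
\end{equation}

\emph{Step 2: an additive bound.} Put $w_n=1-W_n$ and $\Lambda(w)=(w-M\eta\sqrt w)_+$, where $M$ is an absolute constant chosen below. The function $\Lambda$ is convex, nondecreasing and $1$-Lipschitz. We claim that
\begin{equation}\label{Lam}
\E\Lambda(w_{n+1}(x+Z))\ge\Lambda(w_n(x))-Kd\,\cE(u_{n+1},x).
\end{equation}
If $J=0$, this follows from (\ref{loss}) and Jensen's inequality. If $J>0$, there are two cases.

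Case (i): $D\le a/2$. By (\ref{lc}), both slopes of $r$ on $[j-1,j+1]$ are at least $D/4$. By (\ref{corner}), $w_{n+1}(x+\frac14)-w_{n+1}(x+\frac34)\ge D/K$. The variable $\omega=w_{n+1}(x+Z)$ is at most $a$, so Lemma \ref{link}(ii) gives
\[
\sqrt{\E\omega}-\E\sqrt\omega\ge\tfrac12\Var\sqrt\omega\ge\frac{vD^2}{Ka}.
\]
If $\E\omega\ge w_n(x)$, Jensen's inequality again applies. Otherwise, by (\ref{loss}) and (\ref{corner}),
\[
\E\Lambda(\omega)\ge\E\omega-M\eta\,\E\sqrt\omega\ge w_n(x)-M\eta\sqrt{w_n(x)}+\Big(\frac MK-K\Big)\frac{dD^2}{a}.
\]
Since also $\E\Lambda(\omega)\ge0$, a sufficiently large $M$ gives $\E\Lambda(\omega)\ge\Lambda(w_n(x))$.

Case (ii): $D>a/2$. By log-concavity, $f(i):=u(j-1+i)\le2^{-i}a$ for $i\ge0$. The identity $f(0)=28f(6)-48f(7)+21f(8)$ holds for quadratic polynomials. For our $f$ it therefore holds up to an error $K\cE(u,x)$. Since $28/64+21/256<1$, we obtain $a\le K\cE(u,x)$. Now $J\le Ka$, and (\ref{Lam}) follows from (\ref{loss}) and Jensen's inequality.

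The walk with steps $Z_i$ is admissible. Sum (\ref{Lam}) along this walk up to its exit time or time $N+1$, and apply Lemma \ref{smooth}(ii). This gives $1-V_n(x)\ge\Lambda(w_n(x))-K\eta$, and hence
\begin{equation}\label{add}
V_n(x)\le W_n(x)+K\eta\qquad\text{for all }n,x .
\end{equation}

\emph{Step 3: the multiplicative bound.} Start the walk at $(n,x)$, and evaluate $W_t$ and $V_t$ along it. Let $\sigma$ be the first time at which $W_t\ge\alpha_1/2$. This is no later than the exit time. Put $p=\Pr\{\sigma<\infty\}$.

By (\ref{loss}), a step before $\sigma$ can raise the conditional mean of $W$ only if $J>0$, and then by at most $2d=2\eta v$. By (\ref{corner}) and Lemma \ref{link}(ii), such a step reaches $\sigma$ with probability at least $v/2$. Therefore
\[
p\alpha_1/2\le\E[W_\sigma;\sigma<\infty]\le W_n(x)+4\eta p,
\]
so that $p\le4W_n(x)/\alpha_1$. Finally, (\ref{add}) gives $V_n(x)=\E[V_\sigma;\sigma<\infty]\le W_n(x)+K\eta p$.
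\end{proof}

\section{Proof of Theorem \ref{main}}

Fix $\kappa$, and suppose that the theorem fails. Then there is a sequence of distributions and corridors, each with a finite horizon, satisfying (\ref{tube}) and $\alpha\le1-\kappa$, such that
\begin{equation}\label{bad}
C\to\infty,\qquad c\to0,\qquad \alpha_Z>(1-c\eta)\alpha .
\end{equation}
Here $\eta>0$, and $\mu$ may vary along the sequence. Passing to a subsequence, assume that $\alpha\to\alpha_*<1$ and $\eta\to\eta_*$. All limits below refer to this sequence. Put $\rho=\sqrt{1-\eta}$.

\begin{lemma}\label{small}
$\alpha_*>0$.
\end{lemma}

\begin{proof}
Suppose that $\alpha\to0$. Define
\[
b'_n=\inf\{k:G_n^+(k)>\alpha_1/2\},\qquad a'_n=\sup\{k:G_n^-(k)>\alpha_1/2\},
\]
and $I'_n=(a'_n+1,b'_n-1)\subseteq I_n$. If $x\in I'_n$ and $k=\lfloor x\rfloor$, then
\[
G_{n+1}(k+1)\le G_n^+(k+1)+G_n^-(k)\le\alpha_1 .
\]
By Lemma \ref{convex}, we then have $J=0$ in (\ref{chord}).

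Define $V'_n$ like $V_n$, using the intervals $I'_n$, and put $H_n(x)=\int e^{-|y|}V'_n(x+y)\,dy$. Then
\[
\E H_{n+1}(x+Z)\le H_n(x),\qquad H_n(x+z)\le e^{|z|}H_n(x),\qquad H_n\ge1\text{ outside }I'_n .
\]
Let $\beta=\eta/31$. We show that $W_n(S_n)H_n(S_n)^\beta$ is a supermartingale until $S_n$ leaves $I'_n$.

Fix $x\in I'_n$. We may assume $H_{n+1}>0$. The variable $h=H_{n+1}(x+Z)/\E H_{n+1}(x+Z)$ has mean $1$ and lies in $[1/e,e]$. Taylor's formula gives
\[
h^\beta\le1+\beta(h-1)-\beta(h-1)^2/30 .
\]
Write $\ell=\ell(Z)$ and $\ell_0=\ell-\E\ell$, so that $\E\ell_0^2\le vs^2$. Then
\[
\E[\ell^2(h-1)]=\E[(2\ell\ell_0-\ell_0^2)(h-1)]\le\E[\ell^2(h-1)^2]/30+31\,\E\ell_0^2 .
\]
By (\ref{chord}), $\E[W_{n+1}(x+Z)h^\beta]\le\E\ell^2+31\beta vs^2\le W_n(x)$. This proves the supermartingale property. Stopping at the exit from $I'_n$ and applying Lemma \ref{mult}, we obtain
\begin{equation}\label{tail}
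\alpha_Z\le(1+K\eta)\,H_0(0)^{\eta/31}\,\alpha .
\end{equation}

Fix a positive integer $j$. The processes $G_n^\pm(k+B_n)$ are nonnegative supermartingales. Lemma \ref{link}(iii), the maximal inequality and Lemma \ref{start} therefore give, for $|y|\le j$,
\[
V'_0(y)\le\frac4{\alpha_1}\big[G_0^+(j+1)+G_0^-(-j-1)\big]\le\frac8{\alpha_1}\Big(\alpha+\frac{2(j+1)}C\Big)\to0 .
\]
Hence $H_0(0)\to0$. Eventually (\ref{tail}) gives $\alpha_Z\le e^{-\eta}\alpha\le(1-\eta/2)\alpha$, contrary to (\ref{bad}).
\end{proof}

\begin{lemma}\label{gauss}
$\eta_*=0$.
\end{lemma}

\begin{proof}
Suppose that $\eta_*>0$. We have $\rho>0$, since otherwise $\alpha_Z=0$.

Consider i.i.d.\ centered steps bounded by $1$, with variance $\sigma^2\le v$. By Skorokhod's embedding \cite{Durrett}, their partial sums are the values of a Brownian motion at times $T_n$. The increments of $T_n$ are i.i.d., with mean $\sigma^2$ and variance at most $Kv$.

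For $M=C,2C,4C,\dots$, consider those $n$ with $M\le C+nv<2M$. By Kolmogorov's inequality, $|T_n-n\sigma^2|\le M^{2/3}$ for all of them, except with probability $KM^{-1/3}$. The Brownian oscillation on subintervals of $[0,3M]$ of length $M^{2/3}$ is at most $M^{2/5}$, except with probability $KM^{1/3}\exp(-M^{2/15}/K)$. Summing over $M$, we see that with probability tending to $1$ every partial sum differs from the Brownian value at time $n\sigma^2$ by at most
\[
(C+nv)^{2/5}\le\gamma\,(C+\kappa\sqrt{nv}),\qquad\text{where }\gamma=C^{-1/10}/\kappa\to0 .
\]

Let $\nu$ be the standard Gaussian measure on $\R^N$, and put
\[
\cK=\{x\in\R^N:n\mu+\sqrt v\,(x_1+\dots+x_n)\in I_n\text{ for }1\le n\le N\}.
\]
Applying the approximation to $B_n$ and to $S_n$, and using (\ref{tube}), we get
\[
1-\alpha\le\nu\big((1+\gamma)\cK\big)+o(1),\qquad 1-\alpha_Z\ge\nu\big((1-\gamma)\rho^{-1}\cK\big)-o(1).
\]
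The set $\cK$ is convex and contains the centered Euclidean ball of radius $\kappa$. Hence $(1-\gamma)\rho^{-1}\cK$ eventually contains the $\kappa\eta_*/4$-neighborhood of $(1+\gamma)\cK$. The Gaussian isoperimetric inequality \cite{Borell,ST} states that passing to the $t$-neighborhood of a set increases $\Phi^{-1}(\nu(\cdot))$ by at least $t$. Since $0<\alpha_*<1$, it follows that $\limsup\alpha_Z<\alpha_*$, contrary to (\ref{bad}).
\end{proof}

It remains to treat the principal case, in which $\eta\to0$ and $0<\alpha_*<1$. We may assume that $\eta\le1/8$ and that $C$ is large. The plan is to dilate the walk until its variance is exactly $v$, and to spend the room so gained on a drift along the gradient of $u_n$. The comparison of steps is in the manner of Lindeberg, and the drift is suggested by stochastic proofs of Gaussian isoperimetry such as \cite{BM}. We first need an interpolation of $u_n$ that reproduces quadratic polynomials and loses nothing at either boundary.

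For $x=k+\theta$ with $k\in\Z$ and $0\le\theta<1$, define
\begin{align*}
P^+f(x)&=(1-\theta)f(k)+\theta f(k+1)-\tfrac12\theta(1-\theta)\,[f(k+1)-2f(k)+f(k-1)],\\
P^-f(x)&=(1-\theta)f(k)+\theta f(k+1)-\tfrac12\theta(1-\theta)\,[f(k+2)-2f(k+1)+f(k)].
\end{align*}
The first suits the upper boundary, and the second suits the lower boundary. To join them, fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$. Put
\[
t_n=\sqrt{C^2+\kappa^2nv},\qquad \chi_n(x)=\chi\Big(\frac{x-n\mu}{t_n}\Big),\qquad F_n=\chi_nP^+u_n+(1-\chi_n)P^-u_n .
\]
Then $F_0(0)=1-\alpha$, $F_{N+1}\equiv1$ and $-\frac18\le F_n\le\frac98$. Let $\|x\|$ denote the distance from $x$ to $\Z$.

\begin{lemma}\label{interp}
If $x\notin I_n$, then $F_n(x)\le0$. If $x\in I_n$, then
\[
\E F_{n+1}(x+X)\ge F_n(x)-Kv\,\|x\|\,t_n^{-4.6}.
\]
\end{lemma}

\begin{proof}
In $P^+f(x)$, the weights of $f(k-1)$, $f(k)$ and $f(k+1)$ are $-\theta(1-\theta)/2$, $1-\theta^2$ and $\theta(1+\theta)/2$. If $x\ge b_n$, then $\chi_n(x)=1$ and $u_n(k)=u_n(k+1)=0$, so $F_n(x)\le0$.

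Suppose that $n\mu+t_n/2\le x<b_n$. Then $\chi_n(x)=\chi_{n+1}(x+X)=1$. The function $\A u_{n+1}$ equals $u_n$ at $k-1$ and $k$, and is at least $u_n$ at $k+1$. Hence $\E F_{n+1}(x+X)=P^+\A u_{n+1}(x)\ge F_n(x)$. Reflection covers $x\le n\mu-t_n/2$.

Finally, suppose that $|x-n\mu|<t_n/2$. All the interpolation points lie in $I_n$, so $\E P^\pm u_{n+1}(x+X)=P^\pm u_n(x)$. With $D=P^+u_{n+1}-P^-u_{n+1}$, this gives
\begin{align*}
\E F_{n+1}(x+X)-F_n(x)={}&v\,[\chi_{n+1}(x+1)-\chi_{n+1}(x)]\,[D(x+1)-D(x)]\\
&+[\E\chi_{n+1}(x+X)-\chi_n(x)]\,\E D(x+X).
\end{align*}
The value $D(x)$ is $\theta(1-\theta)/2$ times a third difference of $u_{n+1}$. By (\ref{tube}), the point $(n,x)$ is not $(t_n/2)$-close. Lemma \ref{smooth}(i) therefore gives
\[
|\E D(x+X)|\le K\|x\|t_n^{-2.7},\qquad |D(x+1)-D(x)|\le K\|x\|t_n^{-3.6}.
\]
The first bracket involving $\chi$ has absolute value at most $K/t_n$. The second has absolute value at most $Kv/t_n^2$, by Taylor's formula and $t_{n+1}-t_n\le v/t_n$. The lemma follows.
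\end{proof}

We also need a smoothing with nonnegative weights. Let $\varphi$ be the density of the sum of three independent uniform variables on $[-\frac12,\frac12]$, and put $P^0f(x)=\sum_kf(k)\varphi(x-k)$. The weights sum to $1$ and vanish for $|x-k|\ge3/2$. This quadratic spline operator maps each polynomial of degree at most $2$ to itself plus a constant.

Put $\xi=\mu+(Z-\mu)/\rho$. This variable has mean $\mu$ and variance $v$. By Lemma \ref{link}(i),
\begin{equation}\label{couple}
\E|\xi-X|\le2d+\eta\,\E|Z-\mu|\le4d .
\end{equation}

\begin{lemma}\label{step}
Let $f:\Z\to[0,1]$, and let $F$ be either $P^0f$ or $\chi_nP^+f+(1-\chi_n)P^-f$. Put $g=F(y+1)-F(y)$ and $\cE=\cE(f,y)$. For $|h|\le1/2$,
\begin{gather*}
|\E F(y+\xi+h)-\E F(y+X)-hg|\le K\big(d\,\cE+|h|\sqrt\cE\big),\\
\big|\sqrt{\Var F(y+\xi+h)}-\sqrt v\,|g|\big|\le K\sqrt{v\cE}.
\end{gather*}
\end{lemma}

\begin{proof}
Both maps $f\mapsto F$ are linear and reproduce quadratic polynomials up to a constant. The Lipschitz constant of $F$ on $[y-1,y+2]$ is at most $K\max_{|k-y|\le5}|f(k)|$.

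Subtract from $f$ its quadratic interpolant at three consecutive integers next to $y$. We find that on $[y-1,y+2]$ the function $F$ is a quadratic polynomial plus a $K\cE$-Lipschitz function. Since $\xi$ and $X$ have the same first two moments, (\ref{couple}) gives $|\E F(y+\xi)-\E F(y+X)|\le Kd\,\cE$.

Subtracting a linear interpolant instead shows that $z\mapsto F(y+z)-gz$ is $K\sqrt\cE$-Lipschitz on $[-1,2]$. Both assertions follow.
\end{proof}

We now define the comparison walk. Let $\xi_i=\mu+(Z_i-\mu)/\rho$, $Y_0=0$ and
\[
Y_{n+1}=Y_n+\xi_{n+1}+h_n,\qquad g_n=F_{n+1}(Y_n+1)-F_{n+1}(Y_n),
\]
and let $\tau$ be the exit time of $Y$. Call $n$ \emph{active} if $n<\tau$ and $\sum_{i<n}vg_i^2<1$. Set $h_n=\kappa dg_n/4$ at active times, and $h_n=0$ otherwise. Since $|g_n|\le2$, the sum of $vg_n^2$ over active times is at most $2$. Hence
\begin{equation}\label{energy}
\sum_nh_n^2\le\frac{\kappa^2\eta d}{8},\qquad \Big|\sum_{i<n}h_i\Big|\le\frac{\kappa\eta}2\sqrt{nv},
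\end{equation}
and $Y$ is admissible.

We have $Y_n-S_n=(\rho^{-1}-1)(S_n-n\mu)+\sum_{i<n}h_i$ and $\rho^{-1}-1\ge\eta/2$. By (\ref{tube}) and (\ref{energy}), $S_n\ge b_n$ implies $Y_n\ge b_n$, and $S_n\le a_n$ implies $Y_n\le a_n$. Therefore
\begin{equation}\label{contain}
\Pr\{\tau=\infty\}\le1-\alpha_Z .
\end{equation}
Write $\cE_n=\cE(u_{n+1},Y_n)$. Let $\E_n$ and $\Var_n$ denote moments conditional on the past at time $n$.

\begin{lemma}\label{flat}
$\E\sum_{n<\tau}v\,\cE_n\to0$.
\end{lemma}

\begin{proof}
Put $f_n=u_n^{(13)}-u_n^{(-13)}$ and $\Theta_n=P^0f_n$. Both take values in $[0,1]$. Lemma \ref{start} and its reflection give $\Theta_0(0)\le K/C$.

Let $y\in I_n$, and let $k,j$ be integers with $|k-y|<3/2$ and $|j-y|\le10$. Translation of paths gives
\[
u_n^{(-13)}(k)\le\A u_{n+1}^{(-13)}(k)\le u_{n+1}(j)\le\A u_{n+1}^{(13)}(k)=u_n^{(13)}(k).
\]
Thus $\E\Theta_{n+1}(y+X)\le\Theta_n(y)$. Also, the oscillation of $u_{n+1}$ within distance $10$ of $y$ is at most $\Theta_n(y)$. In particular,
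\begin{equation}\label{osc}
\cE_n\le K\Theta_n(Y_n)\qquad\text{for }n<\tau .
\end{equation}

Apply Lemma \ref{step} to $\Theta_{n+1}$, and use $|h|z\le h^2/d+dz^2$ with $z=|g|$ and with $z=\sqrt\cE$. For $n<\tau$ we obtain
\[
\E_n\Theta_{n+1}(Y_{n+1})\le\Theta_n(Y_n)+2\eta\Var_n\Theta_{n+1}(Y_{n+1})+e'_n,\qquad
e'_n=K\Big(\frac{h_n^2}d+d\,\cE(f_{n+1},Y_n)\Big).
\]
The function $\psi(t)=t-2\eta t^2$ is increasing and $1$-Lipschitz on $[0,1]$, and $\psi(t)\ge t/2$ there. Its quadratic term cancels the variance in the last display, so
\[
\E_n\psi(\Theta_{n+1}(Y_{n+1}))\le\psi(\Theta_n(Y_n))+e'_n .
\]
By (\ref{energy}) and Lemma \ref{smooth}(ii), $\E\sum_{n<\tau}e'_n\le K\eta$. Fix $z>0$, and let $\sigma$ be the first time with $\Theta_n(Y_n)\ge z$. Optional stopping gives $\Pr\{\sigma<\tau\}\le K(C^{-1}+\eta)/z$.

Now fix $R\ge R_0$ and split the times $n<\tau$ into three classes. The times that are not $R$-close are covered by Lemma \ref{smooth}(ii). The $R$-close times before $\sigma$ are covered by (\ref{osc}) and Lemma \ref{occ}. The times from $\sigma$ onward are covered by Lemma \ref{smooth}(ii), applied conditionally at $\sigma$. Together,
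\[
\E\sum_{n<\tau}v\,\cE_n\le K\Big(R^{-0.7}+zR^2+\frac{C^{-1}+\eta}z\Big).
\]
Pass to the limit along the sequence, then let $z\to0$, and finally let $R\to\infty$.
\end{proof}

We can now complete the proof of Theorem \ref{main}. Put $\tau'=\min\{\tau,N+1\}$ and $A_n=\E_nF_{n+1}(Y_{n+1})-F_n(Y_n)$. At every time, $K|h_n|\sqrt{\cE_n}\le\frac12h_ng_n+K^2d\,\cE_n$. Lemmas \ref{interp} and \ref{step} therefore give, for $n<\tau'$,
\begin{equation}\label{drift}
A_n\ge\tfrac12h_ng_n-e_n,\qquad e_n=K\big(d\,\cE_n+v\|Y_n\|t_n^{-4.6}\big),
\end{equation}
and $h_ng_n\ge0$. By (\ref{couple}) and $|h_n|\le d$, we have $\E\|Y_n\|\le\E|Y_n-B_n|\le5nd$. Moreover,
\[
\sum_nv\,nd\,t_n^{-4.6}\le\frac\eta{\kappa^2}\sum_nv\,t_n^{-2.6}\le\frac{K\eta}{\kappa^4C^{0.6}} .
\]
With Lemma \ref{flat}, this shows that $\E\sum_{n<\tau'}e_n=o(\eta)$.

The terminal value $F_{\tau'}(Y_{\tau'})$ is at most $0$ if $\tau<\infty$, and it equals $1$ otherwise. By (\ref{contain}) and (\ref{bad}),
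\[
\E\sum_{n<\tau'}A_n=\E F_{\tau'}(Y_{\tau'})-(1-\alpha)\le\alpha-\alpha_Z<c\eta=o(\eta).
\]
Comparison with (\ref{drift}) yields
\[
\E\sum_{n<\tau'}|A_n|=o(\eta),\qquad \E\sum_{n<\tau'}h_ng_n=o(\eta).
\]
At active times $h_ng_n=\frac14\kappa\eta\,vg_n^2$, so the expected sum of $vg_n^2$ over active times tends to $0$. Whenever that sum is less than $1$, all times before $\tau'$ are active. Hence $\sum_{n<\tau'}vg_n^2\to0$ in probability.

By Lemma \ref{step}, the martingale part of the stopped process $F_n(Y_n)$ has predictable quadratic variation at most $K\sum_{n<\tau'}v(g_n^2+\cE_n)$. This tends to $0$ in probability, and therefore so does the martingale part. We conclude that
\[
F_{\tau'}(Y_{\tau'})\to1-\alpha_*\in(0,1)\qquad\text{in probability}.
\]
But this variable never takes a value in $(0,1)$. The contradiction proves Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{half}}

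Put $\kappa=\frac12\Phi^{-1}(\frac34-\frac\delta2)\in(0,\frac12)$, and let $C,c$ be the constants of Theorem \ref{main}. Each of $\Pr\{B_n\ge b_n\}$ and $\Pr\{B_n\le a_n\}$ is at most $\delta$. By the Berry--Esseen inequality, there is $M=M(\delta)$ such that
\[
\min\{b_n-n\mu,\,n\mu-a_n\}\ge2\kappa\sqrt{nv}\qquad\text{whenever }nv\ge M .
\]
With $C_\delta=2C+\kappa\sqrt M$, condition (\ref{tube}) then holds for all $n$. Since $\alpha\le\delta\le1-\kappa$, Theorem \ref{main} applies. \qed

\section{Proof of Theorem \ref{cs}}

For $n\in\cN$, put $b_n=\inf\{k:L(n,k)\ge\mu\}$ and $a_n=\sup\{k:U(n,k)\le\mu\}$. For other $n$, put $I_n=\R$. The hypotheses give $b_n\ge n\mu+C_\delta$ and $a_n\le n\mu-C_\delta$. By monotonicity of the limits,
\[
\{L(n,\lfloor S_n\rfloor)<\mu<U(n,\lceil S_n\rceil)\}=\{S_n\in I_n\}.
\]
Since $\alpha=1-Q(\mu)\le\delta$, Theorem \ref{half} shows that the coverage probability is at least $Q(\mu)$. The Bernoulli distribution attains this value. \qed

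\section{Proof of Theorem \ref{est}}

Put $L^*(n,k)=\min\{L(n,k),(k-C_\delta)/n\}$ and $U^*(n,k)=\max\{U(n,k),(k+C_\delta)/n\}$. Theorem \ref{cs} applies to these limits. At $n=\mathbf n$, the third stopping condition shows that $\widehat\mu_n-\underline\mu_n$ and $\overline\mu_n-\widehat\mu_n$ are at least $(C_\delta+1)/n$. Together with the first two conditions, this gives
\[
\underline\mu_n\le L^*(n,\lfloor S_n\rfloor),\qquad U^*(n,\lceil S_n\rceil)\le\overline\mu_n .
\]
Outside an event of probability at most $\delta$, termination therefore implies $\underline\mu_{\mathbf n}<\mu<\overline\mu_{\mathbf n}$. This is equivalent to $|\widehat\mu_{\mathbf n}-\mu|<\max\{\vep_a,\vep_r\mu\}$. \qed

\end{document}
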